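# The cost of a small median error when estimating heterogeneous treatment effects with missing outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pryce, Diaz-Ordaz, Keogh and Vansteelandt compare estimators of the conditional average treatment effect (CATE) under missing outcomes by their root mean square median error (RMSME) over $J$ simulated datasets. We determine how far this score can be improved, and what the improvement costs in root mean square error (RMSE) on one dataset. We assume bounded outcomes, uniform covariates, positivity and Hölder smoothness. With known nuisance functions and $J$ at most a specified power of $n$, a randomized variant of their mDR-learner scores as if it had $nJ$ observations, while its RMSE is that of a sample of size $n/\log(eJ)$. We prove that this score is optimal and that the loss is unavoidable. When the nuisance functions are unknown, we give lower bounds at every smoothness level. We match them when the outcome regression is at most one derivative smoother than the treatment and missingness probabilities, both for population medians and for $J$ up to a smaller power of $n$. In this setting, missing outcomes can rule out the oracle RMSME even though the oracle RMSE is attainable.

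## 1 Introduction

The conditional average treatment effect (CATE), $\theta(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, describes how the benefit of a binary treatment changes with baseline characteristics. Pryce et al. (2024) propose two estimators of it, the mDR-learner and the mEP-learner, for studies whose outcomes are missing at random (MAR).

Inverse probability weights occasionally produce extreme estimates, so their simulations use a criterion designed to ignore such estimates. The root mean square median error (RMSME) takes the median error across replications at each covariate value, and only then squares and averages. The choice can change the ranking. For their first data generating process at $n=3200$, the tabulated RMSME favors the mDR-learner over the available case DR-learner (0.169 against 0.188), while the tabulated mean root mean square error (RMSE) does the opposite (0.253 against 0.235).

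An analyst has one dataset and incurs the RMSE. We therefore ask how small the RMSME can be made, and whether an estimator can be optimal under both criteria. Minimax theory for the CATE concerns a single run, and the lower bounds we know for median bias do not give the size of the trade-off.

We find the rates in a Hölder model with uniform covariates (Section 2). Any learner whose worst-case RMSME is a small fraction $\delta$ of the minimax RMSE must, under some law, make errors inflated by a power of $\log(1/\delta)$ at almost all covariate values and on almost all datasets. We construct learners that match this bound under the restrictions given in Section 3, and work through an example (Section 4) before discussing limitations (Section 5). Formal statements and proofs are in the appendices.

## 2 Background

### 2.1 Setting

We observe $n\ge2$ i.i.d. copies of $(Z,A,C,CY)$, where $A$ is a binary treatment, $Y\in[0,1]$, and $C=1$ if the outcome is recorded. Write
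$$\pi(Z)=P(A=1\mid Z),\quad G(a,Z)=P(C=1\mid A=a,Z),\quad \mu^a(Z)=\mathbb E[Y\mid A=a,C=1,Z].$$
Under consistency, no unmeasured confounding, MAR and positivity, $\theta(X)=\mathbb E[\mu^1(Z)-\mu^0(Z)\mid X]$ for $X\subseteq Z$. Throughout, $X$ is uniform on $[0,1]^d$.

Fix $L\ge1$ and $\kappa\in(0,1/4]$. Let $\mathcal H(s)$ contain the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, the highest being $(s-\lceil s\rceil+1)$-Hölder with constant $L$. The model $\mathcal P$ has $X=Z$ and
$$\pi,\,G(0,\cdot),\,G(1,\cdot)\in\mathcal H(\alpha),\qquad \mu^0\in\mathcal H(\beta),\qquad \theta\in\mathcal H(\gamma),\qquad \pi,\,1-\pi,\,G\ge\kappa,$$
where $\alpha,\beta,\gamma>0$. The oracle submodel $\mathcal P_0$ has $\pi=G=\mu^0=1/2$ and binary $Y$.

With $\sigma=\alpha+\beta$, define for $u>0$
$$r_n^0(u)=1\wedge\Big(\frac un\Big)^{\frac{\gamma}{2\gamma+d}},\qquad r_n(u)=1\wedge\max\Big\{\Big(\frac un\Big)^{\frac{\gamma}{2\gamma+d}},\ \Big(\frac u{n^2}\Big)^{\frac1{2+d/\gamma+d/\sigma}}\Big\}. \tag{1}$$
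Learners may randomize and may depend on the model constants. The symbols $\lesssim$, $\asymp$ and the generic positive constants $c,K$ depend only on $(d,\alpha,\beta,\gamma,L,\kappa)$.

### 2.2 Scoring CATE estimators – Mean error

Let $\mathrm{RMSE}^2=\mathbb E\int(\hat\theta-\theta)^2$. With complete outcomes, Kennedy et al. (2024) identified $r_n(1)$ as the pointwise minimax rate, under conditions on the design. Hou and Li (2026) treat the uniform design, and Liu and Neykov (2026) treat global losses. We do not claim this exponent as new. Our use of correlated nuisance perturbations and of second-order statistics follows this literature and Robins et al. (2008, 2009).

Reducing *mean* bias is expensive. For pointwise estimation in one-dimensional white noise, Derumigny and Schmidt-Hieber (2023) show that a worst-case bias of $\delta$ times the minimax rate inflates the worst-case standard deviation by order $\delta^{-1/(2\gamma)}$. See also Low (1995).

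### 2.3 Scoring CATE estimators – Median error

Run a learner on $J$ independent datasets from one law, obtaining $\hat\theta_1,\dots,\hat\theta_J$. Replacing the test sample of Pryce et al. by an integral, we measure the RMSME by
$$M_J^2=\mathbb E\int\big\{\operatorname{med}_{j\le J}\hat\theta_j(x)-\theta(x)\big\}^2dx .$$
Thus $M_1=\mathrm{RMSE}$. We define $M_\infty$ using the median of the sampling distribution of $\hat\theta(x)$. Our results hold for any measurable choice among non-unique medians.

The closest lower bound that we know is that of Derumigny and Schmidt-Hieber (2024). In pointwise white noise estimation, they show that a median bias of at most the minimax order forces an absolute deviation of at least that order. Their bound does not grow as the bias shrinks. Pfanzagl (2001) gives a qualitative obstruction to uniform asymptotic unbiasedness at the optimal rate. Hirano and Porter (2012) use the smoothness of power functions to exclude quantile-unbiased estimators, an idea related to our continuation argument.

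Our upper bounds borrow three ideas. Kuchibhotla et al. (2023) approximately center an estimator by tossing a coin between two confidence limits. Andrews et al. (2024) combine median-unbiased estimation with a conservative interval. Minsker (2019) studies medians of independent estimates through normal approximation.

## 3 Limits on improving the RMSME

### 3.1 Lower bounds

The score has a floor. If $Jr_n(1/J)^2\le1$, every learner satisfies
$$\sup_{\mathcal P}M_J\gtrsim r_n(1/J). \tag{2}$$
In the oracle model this becomes $(nJ)^{-\gamma/(2\gamma+d)}$, the rate for the pooled data. With rough nuisance functions it is slower than the pooled rate, since (1) then involves $n^2J$ rather than $(nJ)^2$. Informally, the information lies in pairs of nearby individuals, and a median cannot pair individuals from different datasets.

Approaching the floor has a cost. If $\sup_{\mathcal P}M_J\le\delta r_n(1)$ for some $J\le\infty$ and $\delta\le1/e$, then under some law in $\mathcal P$,
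$$\int P\big\{|\hat\theta(x)-\theta(x)|\le c\,r_n(\log(1/\delta))\big\}\,dx\le K\delta^{c}. \tag{3}$$
The loss is therefore not caused by the rare outliers that the RMSME was meant to discard. For small $\delta$, nearly every estimate is inaccurate.

To see why, consider a local bump $R(1-|x/h|^z)$ in the CATE. For large real $z$ it is smooth and has height $R$, so a well-centered learner exceeds $R$ at its center with probability close to $1/2$. This probability is analytic in $z$. We continue it to $z=0$, where the bump vanishes, and find that the learner still exceeds $R$ about half the time. By symmetry, it lies below $-R$ on almost all remaining occasions. The continuation succeeds up to $R\asymp r_n(\log(1/\delta))$.

### 3.2 Clipped mDR-learner

The mDR-learner regresses on $X$ the pseudo-outcome
$$Y_{mDR}=\frac{(A-\hat\pi)C}{\hat\pi(1-\hat\pi)\hat G}\,(Y-\hat\mu^A)+\hat\mu^1-\hat\mu^0 .$$
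We change only this regression. On the grid of mesh $h$, let $Q$ be the cube containing $x$. Let $\Pi_h(x,\cdot)$ be the kernel of the projection onto polynomials of degree below $\gamma$, under the uniform law on $Q$. For $X_i\in Q$, put $U_i=\Pi_h(x,X_i)Y_{mDR,i}$. For bounded fits satisfying positivity, $|U_i|\le U_0$ for a constant $U_0\ge1$.

**Algorithm 1** (clipped mDR-learner at $x$, with tuning parameter $T\ge1$).

1. On the coarse grid with $1/h_1=\lceil\{n/\log(eT)\}^{1/(2\gamma+d)}\rceil$, compute $\bar\theta=\sum_iU_i/(nh_1^d)$.
2. On the fine grid with $1/h=\lceil(nT)^{1/(2\gamma+d)}\rceil$, add independent $\mathrm{Unif}[-3U_0,3U_0]$ noise to each $U_i$.
3. Let $\tilde\theta$ be the median of these values, dropping the last if their number is even. If there are none, set $\tilde\theta=\pm\infty$ by a fair coin.
4. Return the point of $[\bar\theta-w,\bar\theta+w]$ nearest to $\tilde\theta$, where $w=Kh_1^\gamma$ for a large constant $K$.

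Take $T=J\le n^{2\gamma/d}$, and hold the nuisance fits fixed across replications. Up to a product of nuisance errors, this learner has
$$M_J\lesssim(nJ)^{-\gamma/(2\gamma+d)},\qquad \mathrm{RMSE}\lesssim\{\log(eJ)/n\}^{\gamma/(2\gamma+d)}. \tag{4}$$
The oracle versions of (2) and (3) show that the first rate is optimal, and that the second is optimal among learners attaining the first.

### 3.3 Unknown nuisance functions

Over $\mathcal P$, we replace both fits in Algorithm 1 by contrasts between nearby treated and untreated complete cases. Suppose $\beta\le\alpha+1$. Then, for every $0<b\le r_n(1)$,
$$\inf\Big\{\sup_{\mathcal P}\mathrm{RMSE}:\ \sup_{\mathcal P}M_\infty\le b\Big\}\asymp r_n\Big(1+\log\frac{r_n(1)}b\Big). \tag{5}$$
If also $Jr_n(1/J)\le1$, then
$$\inf\sup_{\mathcal P}M_J\asymp r_n(1/J),\qquad \inf\Big\{\sup_{\mathcal P}\mathrm{RMSE}:\ \sup_{\mathcal P}M_J\le K'r_n(1/J)\Big\}\asymp r_n(\log(eJ)). \tag{6}$$
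The infima are over all learners. Here $K'$ is any sufficiently large constant, on which the last pair of implied constants may depend. The condition on $J$ holds whenever $J\le1/r_n(1)$.

## 4 Example

### 4.1 Set up

Take six covariates, as in the simulations of Pryce et al., with $\gamma=2$, $\alpha=\beta=2/3$ and $J=\lfloor n^a\rfloor$. The minimax RMSE is of order $n^{-1/5}$, which is the oracle rate. Equation (6) applies for $0<a\le4/17$.

### 4.2 Findings

| Model | Best RMSME | Least RMSE compatible with it |
|---|---|---|
| Known nuisance functions | $n^{-(1+a)/5}$ | $(\log n/n)^{1/5}$ |
| Unknown, $0<a\le1/9$ | $n^{-(1+a)/5}$ | $(\log n/n)^{1/5}$ |
| Unknown, $1/9<a\le4/17$ | $n^{-2(2+a)/19}$ | $(\log n/n)^{1/5}$ |

No learner is rate-optimal under both criteria. Moreover, for $a>1/9$ in this range, no learner attains the oracle RMSME. The laws used to prove this are trials with $\pi=1/2$. With complete outcomes such trials would satisfy (4), so the gap is due to missingness.

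For population medians the contrast is greater. By (5), for any fixed $p$ there is a learner with $M_\infty\le n^{-p}$ and RMSE at most a constant, depending on $p$, times $(\log n/n)^{1/5}$.

## 5 Discussion

The RMSME measures centering. A polynomial gain in centering costs a polynomial factor when it is measured by the mean, but exactly a logarithmic factor when it is measured by the median. A low RMSME is therefore best reported together with a measure of single-run error. The results also apply to multi-site studies. Under the conditions of (4), $J$ sites can each release a nearly optimal estimate whose pointwise median attains the pooled rate.

There are several limitations. The bounds are worst-case rates, so they do not explain particular entries in the tables of Pryce et al., whose simulations fall outside our model. They concern independent replications, and do not cover medians over cross-fitting seeds on one dataset. Our learners use the uniform design and known smoothness. We do not claim matching bounds over $\mathcal P$ when $\beta>\alpha+1$, or for finite $J$ with $Jr_n(1/J)>1$.

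## Appendix A: Risk bounds – Overview

**Theorem 1** (cost of centering). *Let $0<\delta\le1/e$. If a learner has $\sup_{\mathcal P}M_J\le\delta r_n(1)$ for some $J\le\infty$, then (3) holds for some $P\in\mathcal P$ with $\pi=1/2$ and binary $Y$. The same is true with $(\mathcal P_0,r_n^0)$ in place of $(\mathcal P,r_n)$.*

**Theorem 2** (floor). *If $J<\infty$ and $Jr_n(1/J)^2\le1$, then (2) holds for every learner. The same is true with $(\mathcal P_0,r_n^0)$ in place of $(\mathcal P,r_n)$.*

**Theorem 3** (attainment). *Let $\beta\le\alpha+1$ and $T\ge1$. There is a learner such that, uniformly over $\mathcal P$,*
$$\mathrm{RMSE}\lesssim r_n(\log(eT)),\qquad M_\infty\lesssim r_n(1/T).$$
*If $Tr_n(1/T)\le1$, it also has $M_J\lesssim r_n(1/T)$ for all $J\ge T$.*

**Theorem 4** (clipped mDR-learner). *Let $X\subseteq Z$ be uniform and $\theta\in\mathcal H(\gamma)$, with no smoothness assumed of the nuisance functions. Fix fits with $\hat\pi,1-\hat\pi,\hat G\in[\kappa,1]$ and $\hat\mu^a\in[0,1]$, and put $B(x)=\mathbb E[Y_{mDR}\mid X=x]-\theta(x)$. For $1\le T\le n^{2\gamma/d}$ and $T\le J\le\infty$, Algorithm 1 has*
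$$\mathrm{RMSE}\lesssim r_n^0(\log(eT))+\|B\|_2,\qquad M_J\lesssim r_n^0(1/T)+\|B\|_2 .$$
*Moreover, $\|B\|_2\lesssim\sum_a\{\|\hat\pi-\pi\|_4+\|(\hat G-G)(a,\cdot)\|_4\}\|\hat\mu^a-\mu^a\|_4$.*

**Derivation of (5) and (6).** Put $p=2+d/\gamma+d/\sigma$. From (1), for $t\ge1$,
$$r_n(tu)\le\sqrt t\,r_n(u),\qquad r_n(1/t)\le t^{-1/p}r_n(1). \tag{7}$$
For the upper bounds, apply Theorem 3 with $T=(Kr_n(1)/b)^p$ or with $T=J$. For the RMSE lower bounds, apply Theorem 1 with $\delta=b/r_n(1)$ or $\delta=K'J^{-1/p}$, provided $\delta$ is below a small constant. Otherwise use Theorem 2 with $J=1$. The remaining lower bound is Theorem 2.

**Notation and elementary facts.** Let
$$N_n(r)=nr^{d/\gamma}\min(1,nr^{d/\sigma}),$$
so that $r=r_n(u)$ satisfies $r^2N_n(r)=\min(u,n)$. Let $b_P(x)$ be the distance from $\theta(x)$ to the nearest median of $\hat\theta(x)$. For all $J\le\infty$,
$$\tfrac12\|b_P\|_2\le M_J\le\sqrt2\,\mathrm{RMSE}. \tag{8}$$
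The first inequality holds because $P\{\mathrm{Bin}(J,1/2)>J/2\}\ge1/4$. The second holds because at least half of the estimates are at least as far from $\theta(x)$ as their median.

## Appendix B: Lower bounds – Proofs

### B.1 A family of trials

Let $r=r_n(u)$, and suppose $u\ge r^2$. Set $R=c_1r$ and $\eta=K_0R^{1/\sigma}$. Choose $h\in[K_0R^{1/\gamma},2K_0R^{1/\gamma}]$ with $1/h$ an integer. We first take $K_0$ large and then $c_1$ small. Generic constants do not depend on $c_1$ until it has been fixed.

Call a real function $g$ *admissible* if its derivatives of each order $0\le j\le\lceil\gamma\rceil$ are bounded by $K_1h^{-j}$. Here $K_1=K_1(d,\gamma)$ is chosen before $K_0$, large enough to cover the functions in B.2 and B.3. All laws below have binary $Y$, $\pi=G(0,\cdot)=1/2$ and $\theta=Rg$.

*Case I: $nr^{d/\sigma}\ge1$.* Put $G(1,\cdot)=\mu^0=1/2$. For the oracle statements, use only this construction, with $r=r_n^0(u)$. In either situation $nr^{2+d/\gamma}\le u$.

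*Case II: $nr^{d/\sigma}<1$.* Since $N_n(r)=u/r^2\ge1$, we have $nr^{d/\gamma}>1$. Hence $\sigma<\gamma$ and $\eta\le h$. Also, $n\eta^d\le K_0^dc_1^{d/\sigma}$ is as small as we wish.

Take a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\psi(\cdot-k)^2=1$. For independent uniform signs $\lambda_k$, put
$$\Lambda(x)=\sum_k\lambda_k\psi(x/\eta-k).$$
Then $\mathbb E\Lambda(x)=0$, $\mathbb E\Lambda(x)^2=1$ and $|\Lambda|\le2^{d/2}$. Let $s=R^{\min(\alpha,\beta)/\sigma}\ge\sqrt R$. Set $(a,v)=(Rg/s,\,s)$ if $\alpha\ge\beta$, and $(a,v)=(s,\,Rg/s)$ otherwise. Finally, put
$$G(1,\cdot)=\tfrac12(1-a\Lambda),\qquad \mu^0=\tfrac12+v\Lambda .$$

The perturbations $Rg$, $a\Lambda$ and $v\Lambda$ vary on scales $h,\eta,\eta$. Their amplitudes are at most of orders $(h/K_0)^\gamma$, $(\eta/K_0)^\alpha$ and $(\eta/K_0)^\beta$. Thus admissible functions give laws in $\mathcal P$ in both cases.

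Call $(A,C,CY)$ the *label*, and let $p_*$ be its law when $\pi=G=\mu^0=\mu^1=1/2$. With $y'=2Y-1$, its conditional probability in Case II, divided by $p_*$, is:

| | $C=0$ | $C=1$ |
|---|---|---|
| $A=0$ | $1$ | $1+2y'v\Lambda$ |
| $A=1$ | $1+a\Lambda$ | $(1-a\Lambda)(1+2y'v\Lambda+2y'Rg)$ |

Because $av=Rg$, each entry has $\lambda$-average one. Each entry has the form
$$1+e_1s\Lambda+e_2(R/s)g\Lambda+Re_3, \tag{9}$$
where $e_1,e_2\in[-2,2]$ depend only on the label, and $|e_3|\lesssim|g|(1+|g|)$.

Write $\bar P_g$ for the law of the whole sample, averaged over $\lambda$ in Case II. Its density is a polynomial in $g(X_1),\dots,g(X_n)$. For the complex functions $g$ used below, the same polynomial defines a complex measure of total mass one.

**Lemma 1.** *Let $\epsilon=\min(d/16,\sigma/2)$ and $y\in[0,1]^d$. Let $g$ be admissible, and let $f$ be complex with $|f(x)|\le6|(x-y)/h|^{-\epsilon}\,\mathbb 1\{|x-y|\le h\}$. Then*
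$$\int\big|d\bar P_{g+f}/d\bar P_g\big|^2\,d\bar P_g\le\exp(Kc_1^2u).$$

**Proof.** In Case I, the left side is at most $(1+KR^2\int|f|^2)^n\le\exp(KnR^2h^d)$, as required.

In Case II, put $\Gamma(x)=\max(1,|(x-y)/h|^{-\epsilon})$ and $\Gamma_i=\Gamma(X_i)$. Join $i$ and $j$ when $|X_i-X_j|_\infty<2\eta$. Given the covariates, the averaged likelihood factors over the components of this graph, because different components involve different signs.

For a component $S$ of size $m$, let $F_g$ be the $\lambda$-average of the product of (9) over $S$. Then $F_g\ge2^{-m}$. We claim that
$$|F_{g+f}-F_0|\le K^mR\,\max_{i\in S}\Gamma_i^2\prod_{i\in S}(1+R\Gamma_i^2). \tag{10}$$
Expand the product into $4^m$ terms. Those using only $1$ and $e_1s\Lambda$ sum to $F_0$. Those with one factor of type $R/s$ and all other factors equal to $1$ average to zero. Every other term contains one of the following:

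- a factor $Re_3$;
- two factors of type $R/s$;
- one factor of type $R/s$ and one of type $s$.

Since $(R/s)^2\le R$, each of these contributes $O(R\max\Gamma_i^2)$. Each remaining factor is $O(1+R\Gamma_i^2)$. This proves (10), which also applies with $f=0$.

We have $F_{g+f}=F_g$ if $m=1$, or if $S$ has no point in the ball $|x-y|\le h$. Put $W=(1+R\Gamma^2)^2$. For any index set $S$ that is connected, has size $m\ge2$ and meets this ball, define
$$w(S)=K^mR^2\max_{i\in S}\Gamma_i^4\prod_{i\in S}W(X_i).$$
Set $w(S)=0$ for all other sets. The conditional second moment of the likelihood ratio is at most $\prod\{1+w(S)\}$, taken over components. This is at most the sum of $\prod w(S)$ over all collections of disjoint index sets. Disjoint sets involve independent covariates, so the expectation is at most $\exp\{\sum_S\mathbb Ew(S)\}$.

The integral of $W$ over any cube of side $4\eta$ is
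$$\lesssim\eta^d\{1+R^2(h/\eta)^{4\epsilon}\}\lesssim\eta^d,$$
since $4\epsilon/\sigma\le2$. The integral of $\Gamma^4W$ over the ball is $\lesssim h^d$, since $8\epsilon<d$.

The largest $\Gamma_i$ is attained in the ball. Take that point as the root, sum over the $m^{m-1}$ rooted spanning trees, and integrate from the leaves. This gives
$$\sum_S\mathbb Ew(S)\le\sum_{m\ge2}\frac{n^m}{m!}m^{m-1}K^mR^2h^d\eta^{d(m-1)}\lesssim n^2R^2h^d\eta^d\lesssim c_1^2u,$$
where the series is dominated by a geometric one because $n\eta^d$ is small. ∎

**Lemma 2.** *Let $\Omega=\{-\epsilon<\operatorname{Re}z<\gamma+4,\ |\operatorname{Im}z|<1\}$ and $I=[\gamma+2,\gamma+3]$. There is $\nu\in(0,1)$ with the following property. If $F$ is holomorphic on $\Omega$, $|F|\le1$ and $\int_I|F|\le\tau\le1$, then $|F(0)|\le K\tau^\nu$.*

**Proof.** The primitive of $F$ vanishing at $\gamma+2$ is bounded by $\operatorname{diam}\Omega$ on $\Omega$, and by $\tau$ on $I$. By the two-constants theorem (Ransford, 1995, Section 4.3), its modulus at $z$ is at most $\tau^{\omega(z)}(\operatorname{diam}\Omega)^{1-\omega(z)}$. Here $\omega$ is the harmonic measure of $I$ in the connected domain $\Omega\setminus I$. It is bounded below by some $\nu>0$ on the circle $|z|=\min(\epsilon,1)/2$. Apply Cauchy's estimate on that circle. ∎

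### B.2 Theorem 1 proof

We may assume that $\delta$ is small. Take $u=\log(1/\delta)$, and define $\tau$ by $1/\tau=\lceil\delta^{-2/(d+4)}\rceil$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball and equal to one on the ball of radius $1/2$. Put
$$f_{y,\rho,z}(x)=\rho\,\chi\Big(\frac{x-y}h\Big)\Big(1-\Big|\frac{x-y}h\Big|^z\Big).$$

*The prior.* Divide $[0,1]^d$ into cubes of side $h$, and each cube into subcubes of side $\tau h$. Let $y(x)$ be the center of the subcube containing $x$. Independently for each cube, place a bump $f_{y,\rho,z}$ with probability $\tau$. Its parameters are independent: $y$ is uniform on that cube's subcube centers, $\rho$ is uniform on the four values $\pm(1\pm\tau)$, and $z$ is uniform on $I$.

Let $g$ be the sum of the bumps. At most $3^d$ overlap at any point, and $z\ge\gamma+2$, so $g$ is admissible. Together with $\lambda$, this defines a prior on $\mathcal P$.

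Let $D_x$ be the event that neither the cube containing $x$ nor any cube touching it receives a bump. Then $\Pr(D_x)\ge1-3^d\tau$, and $g(x)=0$ on $D_x$. Define
$$\Psi(\rho,z)=\int\mathbb E\Big[\bar P_{g+f_{y(x),\rho,z}}\{\hat\theta(x)>R\}\ \Big|\ D_x\Big]dx,\qquad|\rho|<3,\ z\in\Omega .$$
The sample density is holomorphic in $(\rho,z)$ almost everywhere. It is dominated by the integrable function $K^n\prod_i\Gamma_i^2$. Hence $\Psi$ is holomorphic. Lemma 1 and Cauchy–Schwarz give $|\Psi|\le\delta^{-Kc_1^2}$. Now fix $c_1$ so small that
$$|\Psi|\le\tau^{-\nu/2}. \tag{11}$$

*Real exponents.* Let $E_x$ be the event that the cube containing $x$ receives a bump with $y=y(x)$ and $\rho=1+\tau$, while the cubes touching it receive none. Then $\Pr(E_x)\gtrsim\tau^{d+1}$. Conditioning the prior on $E_x$ gives exactly the laws appearing in $\Psi(1+\tau,z)$, with $z$ uniform on $I$.

Since $|(x-y(x))/h|^z\le d\tau^2/4\le\tau/4$, these laws have $\theta(x)\ge R(1+\tau/2)$. For each of them, either $b_P(x)\ge\tau R/2$, or some median of $\hat\theta(x)$ exceeds $R$. In the latter case $P\{\hat\theta(x)>R\}\ge1/2$. Markov's inequality, (8) and $R\ge c_1r_n(1)$ now give
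$$\int_I\{\tfrac12-\Psi(1+\tau,z)\}_+\,dz\lesssim\tau^{-d-1}\frac{\delta^2r_n(1)^2}{\tau^2R^2}\lesssim\tau .$$
When $\rho=1-\tau$, we have $\theta(x)\le R(1-\tau)$. The same argument gives
$$\int_I\{\Psi(1-\tau,z)-\tfrac12\}_+\,dz\lesssim\tau.$$
By (11) and Cauchy's estimate in $\rho$, $|\Psi(1\pm\tau,z)-\Psi(1,z)|\lesssim\tau^{1-\nu/2}$. Therefore
$$\int_I|\Psi(1,z)-\tfrac12|\,dz\lesssim\tau^{1-\nu/2}.$$

*Continuation.* Apply Lemma 2 to $c\tau^{\nu/2}\{\Psi(1,\cdot)-1/2\}$. This gives $|\Psi(1,0)-1/2|\lesssim\tau^{\nu/2}$. Since $f_{y,1,0}=0$ almost everywhere,
$$\int\mathbb E\big[\bar P_g\{\hat\theta(x)>R\}\mid D_x\big]dx\ge\tfrac12-K\tau^{\nu/2}.$$
The negative values of $\rho$ give the same bound for $\{\hat\theta(x)<-R\}$. Recall that $\theta(x)=0$ on $D_x$. The prior average of $\int P\{|\hat\theta(x)-\theta(x)|\le R\}dx$ is therefore at most $K\tau^{\nu/2}+3^d\tau$. Some law in the family satisfies this bound, which proves (3). ∎

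### B.3 Theorem 2 proof

Take $u=1/J$ and $g=\sum_k\zeta_k\chi(2(x-y_k)/h)$, where the $y_k$ are the cube centers and the $\zeta_k$ are independent uniform signs. Fix $x$ with $|x-y_k|\le h/4$, so that $\theta(x)=\zeta_kR$. Such points fill a fixed fraction of $[0,1]^d$.

Let $e(\zeta,\lambda)=P\{\zeta_k\hat\theta(x)\le0\}$. By Lemma 1 with $c_1$ small, flipping $\zeta_k$ changes $\bar P_g$ by at most $1/(10\sqrt J)$ in total variation. Hence, for at least half of the vectors $\zeta$,
$$\mathbb E_\lambda e\ge\frac12-\frac1{20\sqrt J}.$$
Fix such a $\zeta$. We claim that
$$\Pr_\lambda\Big\{e\ge\frac12-\frac1{10\sqrt J}\Big\}\ge c. \tag{12}$$
This is immediate in Case I. In Case II it does not follow from the bound on the mean, which could be driven by rare values of $\lambda$. We use a revealment argument in the style of Schramm and Steif (2010).

By (9), the conditional law of a label can be written $(1-Ks)p_*+Ksp'$, where the probability vector $p'$ depends on $\lambda$ only through $\Lambda(X_i)$. Call an observation *active* if its label is drawn from $p'$. Let $\mathcal A$ index the signs whose bumps $\psi(\cdot/\eta-j)$ contain an active observation in their support.

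Given the covariates and activity indicators, the conditional error probability $e_*(\lambda)\in[0,1]$ depends only on the signs in $\mathcal A$. By Cauchy–Schwarz, the Fourier–Walsh coefficients satisfy
$$\hat e(S)^2\le\Pr(S\subseteq\mathcal A)\,\mathbb E\,\hat e_*(S)^2 .$$
Bumps whose indices agree modulo 2 have disjoint supports, so every $S$ contains at least $|S|/2^d$ disjoint bumps. Put $m=\lceil3\cdot2^d\sigma/\min(\alpha,\beta)\rceil$. Parseval's identity gives
$$\sum_{|S|>m}\hat e(S)^2\le(Ksn\eta^d)^{m/2^d}\le s^{m/2^d}\le R^3 .$$

A real polynomial of degree at most $m$ in independent uniform signs is at least its mean with probability at least $\exp(-2m)/4$ (O'Donnell, 2014, Theorem 9.24). Apply this to the part of $e$ of degree at most $m$. By Chebyshev's inequality, the remainder exceeds $R$ in modulus with probability at most $R$. The hypothesis gives $R\le c_1/\sqrt J$, so (12) follows for small $c_1$.

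On the event in (12), Pinsker's inequality gives
$$P\{\mathrm{Bin}(J,e)>J/2\}\ge1/4-\sqrt{1/50}>1/10.$$
When more than half of the replications have $\zeta_k\hat\theta_j(x)\le0$, their median errs by at least $R$. Averaging over $x$, $\zeta$ and $\lambda$ gives $\sup M_J^2\gtrsim R^2$. ∎

## Appendix C: Upper bounds – Proofs

Fix $P$ and $x$, and write $\theta=\theta(x)$ where no confusion arises. An inequality containing $\pm$ is asserted for each sign.

### C.1 Clipping

**Lemma 3.** *Let $T\ge1$, $r>0$, $\Delta\ge0$ and $0\le w\lesssim Tr$. Suppose that, for a constant $c_0>0$:*

*(a) $P\{\pm(\tilde\theta-\theta)>\Delta+rt\}\le1/2-c_0t/\sqrt T$ for $1\le t\le\sqrt T$;*

*(b) $P\{|\bar\theta-\theta|>\Delta+w\}\le c_0/(2\sqrt T)$ and $\mathbb E|\bar\theta-\theta|^4\lesssim(\Delta+w)^4$.*

*Let $\hat\theta$ be the point of $[\bar\theta-w,\bar\theta+w]$ nearest to $\tilde\theta$. Then $\mathbb E|\hat\theta-\theta|^4\lesssim(\Delta+w)^4$, and every median of $\hat\theta$ is within $\Delta+r$ of $\theta$. For $J\ge T$, also $\mathbb E(\operatorname{med}_j\hat\theta_j-\theta)^2\lesssim(\Delta+r)^2$.*

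**Proof.** The moment bound follows from $|\hat\theta-\bar\theta|\le w$. If $\hat\theta>\theta+\Delta+rt$, then either $\tilde\theta>\theta+\Delta+rt$ or $\bar\theta-w>\theta+\Delta$. Hence, by symmetry,
$$P\{\pm(\hat\theta-\theta)>\Delta+rt\}\le\frac12-\frac{c_0t}{2\sqrt T},\qquad1\le t\le\sqrt T .$$
Taking $t=1$ locates the population medians.

Put $D=|\operatorname{med}_j\hat\theta_j-\theta|$. Hoeffding's inequality gives $P(D>\Delta+rt)\le2\exp(-c_0^2t^2/2)$ over the same range. Thus the event $\{D\le\Delta+r\sqrt T\}$ contributes $O((\Delta+r)^2)$ to $\mathbb ED^2$.

For the complement, use $D^4\le(2/J)\sum_j|\hat\theta_j-\theta|^4$ and Cauchy–Schwarz. Its contribution is $\lesssim(\Delta+Tr)^2\exp(-c_0^2T/4)\lesssim(\Delta+r)^2$. ∎

### C.2 Contrasts between nearby complete cases

**Lemma 4.** *Let $\beta\le\alpha+1$, $0<r\le1$ and $N=N_n(r)\ge1$. There is an estimator $\check\theta_r\in[-1,1]$ such that, uniformly over $\mathcal P$, $x$ and $t\ge Kr$:*

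*(i) $P(|\check\theta_r-\theta|>t)\le K\exp(-cNt^2)$;*

*(ii) $P\{\pm(\check\theta_r-\theta)>t\}\le1/2-c\min(\sqrt N\,t,1)+K/\sqrt N$.*

**Proof.** *Blocks.* Let $Q$ be the grid cube of side $h=1/\lceil r^{-1/\gamma}\rceil$ containing $x$. Let $\varphi(y)\in\mathbb R^\ell$ list the monomials in $(y-x)/h$ of degree below $\gamma$, with the constant first.

Around a unisolvent set of points, choose disjoint subcubes $Q_1,\dots,Q_\ell$ of side $ch$ such that
$$\det(\varphi(y_1),\dots,\varphi(y_\ell))\ge c\quad\text{whenever }y_k\in Q_k.$$
This is possible by continuity, and the determinant does not depend on $x$. Divide the subcubes into cells of side $\eta\asymp\min(r^{1/\sigma},h)$, with $\eta$ below a small constant.

Pair the observations within each cell in index order. Form as many disjoint *blocks* as possible, each consisting of one pair from every $Q_k$. Let $N'$ be their number.

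A cell count $n_*\sim\mathrm{Bin}(n,\eta^d)$ satisfies
$$\mathbb E\exp(-\lfloor n_*/2\rfloor)\le\exp\{-c\,n\eta^d\min(1,n\eta^d)\}.$$
For bounded $n\eta^d$, this follows from $P(n_*\ge2)\gtrsim(n\eta^d)^2$. For large $n\eta^d$, it follows from the binomial generating function. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the expectation of a product of these decreasing functions is at most the product of their expectations. As $nh^d\min(1,n\eta^d)\gtrsim N$, Markov's inequality gives
$$P(N'<cN)\le K\exp(-cN). \tag{13}$$
Now condition on the cell memberships. The blocks are independent, and each paired covariate is uniform on its cell.

*One pair.* On a cell with its uniform law, let $\Pi$ project onto polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil$. Its kernel $\Pi(y,y')$ is bounded by a constant. For a pair $(i,j)$, put
$$U'=A_iC_i(1-A_j)C_j\,\Pi(X_i,X_j)(Y_i-Y_j),\qquad V'=A_iC_i(1-A_j)C_j\,\Pi(X_i,X_j)\varphi(X_i).$$
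With $q_1=\pi G(1,\cdot)$, $q_0=(1-\pi)G(0,\cdot)$ and $\Pi^\perp=\mathrm{Id}-\Pi$,
$$\mathbb EV'=\langle q_1\Pi q_0,\varphi\rangle,$$
$$\mathbb EU'=\langle q_1\Pi q_0,\theta(\cdot)\rangle+\langle\Pi^\perp q_1,\Pi^\perp(q_0\mu^0)\rangle-\langle\Pi^\perp(q_1\mu^0),\Pi^\perp q_0\rangle .$$

The difference of the last two inner products is unchanged if a constant is subtracted from $\mu^0$. We may therefore assume $|\mu^0|\lesssim\eta^{\min(\beta,1)}$ on the cell. Comparing $q_a\mu^0$ with the product of the Taylor polynomials of its factors gives
$$\|\Pi^\perp(q_a\mu^0)\|_\infty\lesssim\eta^{\alpha+\min(\beta,1)}+\eta^\beta\lesssim\eta^\beta .$$
This is where we use $\beta\le\alpha+1$. Also $\|\Pi^\perp q_a\|_\infty\lesssim\eta^\alpha$. The difference is thus $O(\eta^\sigma)=O(r)$, and $q_1\Pi q_0\ge c$ on the cell.

Let $\vartheta$ be the vector of scaled Taylor coefficients of the CATE at $x$, so that $\vartheta_1=\theta$. We have shown that $\mathbb EU'=\vartheta^\top\mathbb EV'+O(r)$.

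*One block.* Let $V$ be the determinant whose rows are the block's $\ell$ vectors $V'$. Let $U$ be the same determinant with its first column replaced by the values $U'$. Both are bounded. The rows are independent, so expectation commutes with each determinant. Multilinearity and the choice of the $Q_k$ give
$$\mathbb EV\ge c,\qquad \mathbb EU=\theta\,\mathbb EV+O(r).$$

*The estimator.* Take independent $\xi_l\sim\mathrm{Unif}[-1,1]$. Let $\check\theta_r$ be $\sum_l(U_l+\xi_l)/\sum_lV_l$, summed over blocks and truncated to $[-1,1]$. Set it to zero if the denominator is not positive.

Only $t<2$ needs attention. Given $N'\ge cN$, Hoeffding's inequality bounds the probability of a nonpositive denominator by $\exp(-cN)$. Otherwise, $\check\theta_r>\theta+t$ implies
$$\sum_l\{U_l+\xi_l-(\theta+t)V_l\}>0 .$$
The summands are independent and bounded. They have variance at least $1/3$, and mean at most $-ct$ when $t\ge Kr$. Hoeffding's inequality gives (i), and the Berry–Esseen inequality gives (ii), after adding (13). The lower tail is symmetric. ∎

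### C.3 Theorem 3 proof

Put $u=\log(eT)$, $r_1=r_n(u)$, $r=r_n(1/T)$, $\bar\theta=\check\theta_{r_1}$ and $w=Kr_1$. For any prescribed constants $c',p'>0$, Lemma 4(i) allows us to choose $K$ so that
$$P(|\bar\theta-\theta|>w)\le c'T^{-p'},\qquad\mathbb E|\bar\theta-\theta|^4\lesssim w^4. \tag{14}$$
Indeed, $r_1^2N_n(r_1)=u$ if $u\le n$, and (14) is trivial otherwise. By (7), $w\lesssim\sqrt{uT}\,r\le Tr$. Let $T_0$ be a large constant.

*If $T\le T_0$,* use $\bar\theta$ itself. Then $r_1\lesssim r$, and (8) gives all the claims.

*If $T>T_0$ and $Tr\le1$,* take $\tilde\theta=\check\theta_r$. Here $N=1/(Tr^2)\ge T$. For a large constant $K_2$, Lemma 4(ii) gives
$$P\{\pm(\tilde\theta-\theta)>K_2rt\}\le\tfrac12-c\min(K_2t/\sqrt T,1)+K/\sqrt T .$$
If $K_2$ and $T_0$ are large enough, this is at most $1/2-ct/(2\sqrt T)$ for $1\le t\le\sqrt T$. Apply Lemma 3 with $\Delta=0$ and with $K_2r$ in place of $r$.

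*If $T>T_0$ and $Tr>1$,* it suffices to place every population median within $K/T$ of $\theta$ while keeping the RMSE of order $w$. Put $\iota=T^{-1/\min(1,\beta,\gamma)}$. Consider the event that observations 1 and 2 are complete cases within distance $\iota$ of $x$, with $A_1=1$ and $A_2=0$. Its probability is at least $c\iota^{2d}$. Given this event, $Y_1-Y_2$ has mean $m=\theta+O(1/T)$.

On the event, set $\tilde\theta=Y_1-Y_2+\xi$ with $\xi\sim\mathrm{Unif}[-3,3]$. Elsewhere, set $\tilde\theta=\pm\infty$ by a fair coin. Given the event, $\pm(\tilde\theta-m)>1/T$ has probability exactly $1/2-1/(6T)$. Hence, for a constant $p'$,
$$P\{\pm(\tilde\theta-\theta)>K/T\}\le1/2-cT^{-p'}.$$
Clip $\tilde\theta$ to $[\bar\theta-w,\bar\theta+w]$, using (14) with $c'=c/2$. As in Lemma 3, both tail probabilities remain below $1/2$, and the RMSE is $O(w)$.

All bounds are uniform in $x$, so they may be integrated. ∎

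### C.4 Theorem 4 proof

Let $\Pi_h$ also denote the piecewise polynomial projection on the whole grid. It is a contraction on $L^2$, and $\|\Pi_h\theta-\theta\|_\infty\lesssim h^\gamma$. We apply Lemma 3 with
$$r=h^\gamma,\qquad\Delta=|\Pi_hB(x)|+|\Pi_{h_1}B(x)|+Kh^\gamma .$$

The coarse fit has mean $\Pi_{h_1}(\theta+B)(x)$. By Bernstein's inequality, it deviates from this mean by more than $t$ with probability at most $2\exp\{-cnh_1^dt^2/(1+t)\}$. Since $nh_1^{d+2\gamma}\asymp\log(eT)$, condition (b) holds with $w=Kh_1^\gamma\lesssim Tr$.

For the fine fit, $T\le n^{2\gamma/d}$ gives $nh^d\gtrsim1$ and $r\sqrt T\le1$. Condition on which observations lie in the fine cube. Their values $U_i$ are i.i.d. with mean $m=\Pi_h(\theta+B)(x)$, and $|m-\theta|\le\Delta$. For $0\le t'\le1$, each jittered value exceeds $m+t'$ with probability exactly $1/2-t'/(6U_0)$. The same holds for falling below $m-t'$.

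For odd $N$, the derivative of $p\mapsto P\{\mathrm{Bin}(N,p)>N/2\}$ is
$$N\binom{N-1}{(N-1)/2}\{p(1-p)\}^{(N-1)/2},$$
which is $\gtrsim\sqrt N$ when $|p-1/2|\le1/(4\sqrt N)$. Thus, given that the cube contains $N$ observations,
$$P\{\pm(\tilde\theta-m)>t'\mid N\}\le1/2-c\min(\sqrt N\,t',1).$$
This also holds for even $N$ and for $N=0$. By the Paley–Zygmund inequality, $N\ge nh^d/2$ with probability at least $c$. Since $nh^dr^2\asymp1/T$, taking $t'=rt$ proves (a). Integrating the conclusions of Lemma 3 over $x$ gives the two risk bounds.

Finally, define $q_a$ as in Lemma 4, and $\hat q_a$ from the fitted functions. Then
$$B(X)=\mathbb E\Big[\Big(\frac{q_1}{\hat q_1}-1\Big)(\mu^1-\hat\mu^1)-\Big(\frac{q_0}{\hat q_0}-1\Big)(\mu^0-\hat\mu^0)\ \Big|\ X\Big].$$
Jensen's inequality and Cauchy–Schwarz give the stated bound on $\|B\|_2$. ∎
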